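# UPDATING $U(1)$ VARIABLES AT LEAST AS EFFICIENTLY AS THE HEAT BATH WITH A FIXED NUMBER OF TRIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rejection method which is stopped after $n$ trials sometimes leaves the variable unchanged, so it is less efficient than the exact heat bath. We show that this loss can be avoided. For weights known only to lie between two functions $\ell$ and $u$, we find the largest spectral gap that $n$ trials can guarantee. It reaches the heat bath value exactly when $n+1\ge\int u/\int\ell$. For the $U(1)$ Boltzmann distribution we give an elementary update with one trial which is at least as efficient as the heat bath, for every observable and at every temperature. For $V$ variables updated simultaneously, the same guarantee takes $(1+o(1))\kappa^{-1}\log V$ trials per variable, and we determine $\kappa$.

## 1. Introduction.

The heat bath update of a $U(1)$ spin or link replaces its angle by an independent one, with density proportional to $\exp(a\cos\theta)$. The parameter $a$ changes from site to site. The new angle is usually generated by rejection, which takes a random number of trials.

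Hattori and Nakajima [1] adapted this procedure to vector processors, on which a loop of random length is costly. They fix the number $n$ of trials and keep the old angle if all of them fail. An acceptance rate $R$ per trial then gives the effective rate
$$R_n=1-(1-R)^n. \tag{1}$$
Their "proposed cosh" method keeps $R$ above $0.88$ for all $a$. Still, $R_n<1$ for every $n$.

We ask whether this deficit is the necessary price of a fixed number of trials. Can another rule, with equally limited access to the weight, be as efficient as the heat bath itself? If so, how many trials does it need?

Such a rule exists, and for $U(1)$ one trial is enough. The idea is that the old angle is already a sample from the desired distribution, so it can stand in for the unknown normalization constant. The new angle is then correlated with the old one, but the correlation can be made non-positive for all observables at once.

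Section 2 defines the problem. Section 3 solves it for a general weight, and section 4 gives the $U(1)$ algorithm. Simultaneous updates are treated in section 5, and earlier methods are compared in section 6. The proofs are in appendices A–C, and a program is in appendix D.

## 2. Updates with a fixed number of trials.

Fix a *squeeze* $\ell$ and a *hat* $u$ on $[-\pi,\pi)$, with $0\le\ell\le u$ and
$$L=\int\ell\in(0,\infty),\qquad C=\frac1L\int(u-\ell)\in(0,\infty).$$
A *weight* is a measurable function $f$ with $\ell\le f\le u$. We write $Z=\int f$ and $\langle\phi\rangle_f=Z^{-1}\int\phi f$. Except in section 4, the circle may be replaced by any $\sigma$-finite measure space without atoms.

An *update* is a randomized program which knows $\ell$ and $u$. It receives the old value $\theta$ together with $f(\theta)$, evaluates $f$ at further points, and returns $\theta'$. Each further evaluation is a *trial*. The points may be chosen adaptively, and $\theta'$ need not be one of them. We require, for every weight, that $\theta'$ has density $f/Z$ if $\theta$ has. In this equilibrium situation put
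$$\Gamma(\phi)=\mathrm{Cov}(\phi(\theta),\phi(\theta')),\qquad
\gamma=1-\sup_\phi\frac{\Gamma(\phi)}{\mathrm{Var}\,\phi},$$
where $\phi$ ranges over real observables of finite, positive variance. We call $\gamma$ the *gap*.

The heat bath has $\Gamma=0$ and $\gamma=1$. The update of [1] has $\Gamma(\phi)=(1-R)^n\,\mathrm{Var}\,\phi$, so its gap is the rate (1). We say that an update *dominates the heat bath* if $\Gamma(\phi)\le0$ for all $\phi$.

The name is justified by a known result ([2, Theorem 4.2]; see also [3, 4]). For two kernels $P,Q$ in detailed balance with the same distribution, $(\phi,P\phi)\le(\phi,Q\phi)$ holds for all $\phi\in L^2$ if and only if no $\phi\in L^2$ has a larger asymptotic variance under $P$ than under $Q$. The inequality survives integration over the other variables of a lattice and averaging over sites. Hence, when sites are visited at random, replacing the heat bath by a dominating update with detailed balance increases the asymptotic variance of no observable of the whole system.

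There is a limit to how far the heat bath can be surpassed.

**Proposition.** *On any state space, an update which dominates the heat bath satisfies*
$$-\Gamma(\phi)\le\langle|\phi|\rangle_f^2 \tag{2}$$
*for every $\phi\in L^2$, and*
$$-\sum_i\Gamma(\phi_i)\le1 \tag{3}$$
*for every finite orthonormal family $(\phi_i)$.*

The proof is in appendix A.

## 3. Marks and the optimization of the gap.

Write $Z=L(1+Cp)$, where $p\in[0,1]$ is unknown to the program. Let $\sigma_0$ and $\sigma_1$ be the distributions with densities proportional to $\ell$ and $f-\ell$. (If $p=0$, then $\sigma_1$ is never used.) We have three operations at our disposal.

* Draw $\xi$ from $\sigma_0$. This needs no trial.
* Make a *band trial*. Draw $\eta$ with density proportional to $u-\ell$, and call it a success with probability $(f(\eta)-\ell(\eta))/(u(\eta)-\ell(\eta))$. Success has probability $p$, and a successful $\eta$ has distribution $\sigma_1$.
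* *Mark* the old value. Put $I=0$ with probability $\ell(\theta)/f(\theta)$, and $I=1$ otherwise. In equilibrium the marks $0$ and $1$ have odds $1:Cp$, and given $I$, the distribution of $\theta$ is $\sigma_I$.

We choose a new mark $I'$ using only $I$ and the pattern of successes, allowing $I'=1$ only if there is a success. We return $\xi$ if $I'=0$, and the first successful $\eta$ if $I'=1$. Given the two marks, $\theta$ and $\theta'$ are then independent, with distributions $\sigma_I$ and $\sigma_{I'}$.

The transition matrices of the mark which satisfy detailed balance are given by
$$M^\lambda_{01}=\frac{Cp\,(1-\lambda)}{1+Cp},\qquad M^\lambda_{11}=\frac{Cp+\lambda}{1+Cp}, \tag{4}$$
where $\lambda$ is the second eigenvalue. With such a matrix the update satisfies detailed balance, and
$$\Gamma(\phi)=\lambda\,\mathrm{Var}\Big(\int\phi\,d\sigma_I\Big). \tag{5}$$

With $n$ trials the entries (4) are polynomials in $p$. This excludes $\lambda\equiv0$, but it does not exclude $\lambda\le0$.

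Suppose first that $n\ge C$. Enlarging the hat to $\ell+(n/C)(u-\ell)$, we may assume $C=n$. Make $n$ band trials and use the following *marked rule*.

* If $I=0$, put $I'=1$ exactly when some trial succeeds.
* If $I=1$, count the successes $S$ among the first $n-1$ trials, and put $I'=1$ with probability $S/(S+1)$.

If $n<C$, take $\gamma_n$ from (6) below and put
$$\tilde f=\max\{\ell,\gamma_nf\},\qquad \tilde u=\max\{\ell,\gamma_nu\}.$$
With probability $\tilde f(\theta)/f(\theta)$ apply the marked rule to $(\ell,\tilde f,\tilde u)$. Otherwise keep $\theta$.

**Theorem 1.** *Let $n\ge1$ be an integer. The largest gap which an update with $n$ trials can guarantee for all weights is*
$$\gamma_n=\max\Big\{\gamma\in[0,1]:\ \int(\gamma u-\ell)_+\le n\int\ell\Big\}. \tag{6}$$
*The rule above attains it and satisfies detailed balance. No larger gap can be guaranteed even if only the mean number of trials in equilibrium is bounded by $n$.*

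*In particular, the heat bath can be dominated for all weights if and only if $n\ge C$. If $\ell=mu$ for a constant $m$, then $\gamma_n=\min\{1,(n+1)m\}$.*

See appendix A for the proof. In the worst case $f=\ell$, the unstopped rejection method draws $1+C$ proposals on average. The fixed number of evaluations needed to dominate the heat bath, including the one at the old value, is therefore this average rounded up.

## 4. Proposed algorithm.

For the $U(1)$ distribution we need a squeeze and a hat with $C=1$ for all $a\ge0$. We measure $\theta$ from the direction of the local field and define
$$f_a(\theta)=e^{a(\cos\theta-1)},$$
$$\ell_a(\theta)=e^{-2a}+(1-e^{-2a})(1+\tau)\,e^{-(2a+2)\tau},\qquad \tau=\tan^2\frac\theta2,$$
$$b_a=e^{-2a}+\frac{1-e^{-2a}}{\sqrt{2\pi(a+1)}},$$
with $\ell_a(-\pi)=e^{-2a}$. The substitution $t=\tan(\theta/2)$ gives $L=2\pi b_a$. In appendix B we prove
$$0\le f_a(\theta)-\ell_a(\theta)\le b_a . \tag{7}$$
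Thus $u=\ell_a+b_a$ is a hat with $C=1$, and the band trial is a uniform angle at every temperature. The update is as follows.

1. With probability $e^{-2a}/b_a$, let $\xi$ be uniform on $[-\pi,\pi)$. Otherwise let $\xi=2\tan^{-1}\big(G/(2\sqrt{a+1})\big)$, with $G$ standard normal.
2. Draw $\eta$ uniformly from $[-\pi,\pi)$, and $\omega,\omega'$ uniformly from $[0,1)$, all independently. Put
$$I=\mathbf 1[\,\omega f_a(\theta)\ge\ell_a(\theta)\,],\qquad J=\mathbf 1[\,\omega' b_a<f_a(\eta)-\ell_a(\eta)\,].$$
3. Return
$$\theta'=I\,\xi+(1-I)\big(J\eta-(1-J)\,\mathrm{sgn}(\theta)\,|\xi|\big).$$

This is the marked rule with $n=1$ and one addition: when both marks are $0$, the new angle takes the sign opposite to the old one. There is no loop, table or Bessel function, and all choices can be made by masks.

**Theorem 2.** *For every $a\ge0$ this update satisfies detailed balance for the density $f_a/Z$, and*
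$$\Gamma(\phi)=-\big(\langle\phi\rangle_{f_a}-\langle\phi\rangle_{\ell_a}\big)^2-\Big(\frac{2L}{Z}-1\Big)\langle\phi\;\mathrm{sgn}\rangle_{\ell_a}^2\ \le\ 0 . \tag{8}$$
*The autocorrelation of $\sin\theta$ tends to $-8/\pi^2$ as $a\to0$, and to $-2/\pi$ as $a\to\infty$. No update which dominates the heat bath has a lower limit in either case.*

For comparison, one trial of the proposed cosh method has autocorrelation $1-R\approx+0.11$ for every observable as $a\to\infty$.

## 5. Efficiency of simultaneous updates.

A vector processor updates $V$ conditionally independent variables at once, for example one colour of a checkerboard. Applying our rules to each variable separately preserves detailed balance. It does not preserve domination, since centred observables of two different variables satisfy $\Gamma(\phi_1\phi_2)=\Gamma(\phi_1)\Gamma(\phi_2)$. For the marked rule the loss is of second order: the gap is at least $1-\max_i\lambda_i^2$, whatever $V$ is.

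To remove this loss the variables must cooperate. A *joint update with $n$ trials* receives all $\theta_i$ and $f_i(\theta_i)$, evaluates each weight $f_i$ at no more than $n$ further points, and preserves the product distribution. Let $n(V)$ be the least $n$ for which some joint update dominates the heat bath for all choices of $f_1,\dots,f_V$.

**Theorem 3.** *Define $t_0>0$ and $\kappa$ by*
$$\cosh t_0=1+\frac2C,\qquad \kappa=\inf_{t>t_0}\frac{t_0\log\cosh t}{t-t_0}. \tag{9}$$
*Then $n(V)/\log V\to1/\kappa$ as $V\to\infty$. This asymptotic value is attained by joint updates with detailed balance.*

The proof is in appendix C. Since $n(V)$ is unbounded, no fixed number of trials reproduces the heat bath exactly for all weights, although a fixed number dominates it for one variable.

Convexity of $\log\cosh t$ and the limit $t\to\infty$ give $\log(1+2/C)\le\kappa\le t_0$. Since $t-\log\cosh t$ increases to $\log2$, we have $\kappa=t_0$ exactly when $C\le8$.

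If instead one repeats rejection trials until all $V$ variables have accepted, the worst case takes about $\log V/\log(1+1/C)$ rounds. The fixed length $n(V)$ is thus shorter than the typical length of that loop. The construction depends on the squeeze and hat only through $C$, so it applies to $U(1)$ variables with different values of $a$. There $C=1$ and $\kappa=\log(3+2\sqrt2)$, and the two lengths are about $0.57\log V$ and $1.44\log V$.

The comparison quoted in section 2 extends to chains which alternate two reversible kernels. Lowering the quadratic form of both kernels does not increase the asymptotic variance of an $L^2$ observable, provided its autocovariances are absolutely summable in both chains [5]. For such observables, measured after each half sweep, a checkerboard simulation with our joint update is at least as efficient as one with the heat bath.

## 6. Concluding remarks.

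We have measured cost in evaluations of the weight and efficiency in variances. Running times depend on the machine, and we report none. The impossibility statements in Theorems 1 and 3 concern programs which learn about $f$ only by evaluating it. They do not restrict a program which is given $Z$.

We now compare with other methods. The closest is the acceptance-complement method of Kronmal and Peterson [6], recently developed further by Devroye [7]. It makes one band trial and falls back on the squeeze. Its output is an independent sample, but it needs a coin whose probability is proportional to $1/Z$. For the gamma distribution, Greaves [8] obtains such a coin from an integral representation of the reciprocal gamma function. Our rule with $n=1$ reads the coin off the old value instead, which is possible for any weight. Equation (5) shows that the resulting dependence is harmless.

Among updates which do not need $Z$, the standard choice is $n$ Metropolis hits with proposals drawn from the hat. For $\ell=mu$ its worst gap is $1-(1-m)^n$ [9]. The multiple-try and resampling variants with $n$ independent proposals are positive operators and converge no faster [10, 11]. The tabulated $U(1)$ proposals of [12] likewise approach the heat bath from below. When only an upper bound $1/m$ on the normalized density ratio is known, $(1-m)^n$ is the minimax total variation error for selecting one of $n$ proposals [13, 14]. Theorem 1 shows that a squeeze allows the gap $\min\{1,(n+1)m\}$, and that no program does better.

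Updates which dominate the heat bath are known for discrete variables, where the normalization is a finite sum [15, 3]. For $n=C=1$ our mark performs the two-state version of the step in [15]. Marking is a form of Nummelin's splitting [16], and (3) is a continuous version of the trace arguments in [3]. The sign reversal comes from overrelaxation [17, 18], which by itself conserves $\cos\theta$ and has gap zero. In appendix C, the use of Bernstein coefficients and complex analysis follows the Bernoulli factory literature [19], and Hadamard's convexity theorem is used as in [20].

## Appendix A

This appendix contains the proofs of the Proposition and of Theorem 1. We write $\mu$ for the equilibrium distribution.

**Proof of the Proposition.** By assumption $-\Gamma$ is a non-negative continuous quadratic form on $L^2(\mu)$. For any set $T$,
$$-\Gamma(\mathbf 1_T)=\mu(T)^2-\mathrm{Prob}[\theta\in T,\ \theta'\in T]\le\mu(T)^2. \tag{10}$$
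The triangle inequality for the seminorm $\sqrt{-\Gamma}$ gives (2) for step functions, and continuity gives it in general.

Let $\Pi$ be the orthogonal projection onto the step functions of a finite partition. By (10), the non-negative form $-\Gamma(\Pi\,\cdot)$ has trace at most $\sum_T\mu(T)=1$. Hence $-\sum_i\Gamma(\Pi\phi_i)\le1$. Refining the partition so that $\Pi\phi_i\to\phi_i$ gives (3). ∎

**Proof of Theorem 1.**

**Step 1.** Let $C=n$. If $p=0$, the marked rule is the heat bath. If $p>0$, then $S$ is binomial with parameters $n-1$ and $p$, and
$$M_{01}=1-(1-p)^n,\qquad M_{10}=E\,\frac1{1+S}=\frac{1-(1-p)^n}{np}.$$
Thus $M_{01}=Cp\,M_{10}$, which is detailed balance. By Jensen's inequality,
$$\lambda=1-(1+np)M_{10}\le1-\frac{1+np}{1+(n-1)p}\le0 .$$
Domination follows from (5).

**Step 2.** Let $n<C$. Then $0<\gamma_n<1$, and continuity gives $\int(\tilde u-\ell)=nL$. Also $\ell\le\tilde f\le\tilde u$ and $\gamma_nf\le\tilde f\le f$.

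Given that the marked rule is applied, $\theta$ has density proportional to $\tilde f$. Step 1 therefore gives detailed balance, and
$$\mathrm{Var}\,\phi-\Gamma(\phi)=\tfrac12E\big(\phi(\theta)-\phi(\theta')\big)^2\ \ge\ \frac1Z\min_c\int(\phi-c)^2\tilde f\ \ge\ \gamma_n\mathrm{Var}\,\phi .$$

**Step 3.** Suppose that an update has gap at least $\gamma\ge0$ for every weight. Inequality (10) holds for any update, and letting $\mu(T)\to0$ in it shows that $\gamma\le1$.

Let $\nu(T)$ be the mean number of trials falling in $T$ when the update runs in equilibrium with the weight $\ell$. This is a measure of total mass at most $n$.

Given $T$, let $f=u$ on $T$ and $f=\ell$ elsewhere. Start from $\theta\notin T$, and run the program with $f$ and with $\ell$, using the same random numbers. The two runs coincide unless the run with $\ell$ makes a trial in $T$. The run with $\ell$ preserves the density $\ell/L$, so
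$$Z\;\mathrm{Prob}_f[\theta\notin T,\ \theta'\in T]\le L\,\nu(T)+\int_T\ell .$$
The left side equals $Z(\mathrm{Var}\,\mathbf 1_T-\Gamma(\mathbf 1_T))$, which is at least $\gamma(1-\mu(T))\int_Tu$. If $\int_Tu\le\epsilon L$, then $\mu(T)\le\epsilon$, and therefore
$$\int_T\big((1-\epsilon)\gamma u-\ell\big)\le L\,\nu(T).$$
Divide $\{\gamma u>\ell\}$ into finitely many such sets, add the inequalities, and let $\epsilon\to0$. This gives $\int(\gamma u-\ell)_+\le nL$, that is, $\gamma\le\gamma_n$. ∎

## Appendix B

Here we prove (7) and Theorem 2. Inequality (7) is trivial for $a=0$ and for $\theta=-\pi$. Otherwise put
$$c=2a,\qquad s=\sqrt{c+2},\qquad B=\frac c{e^c-1},\qquad z=\sin^2\frac\theta2,$$
so that $f_a=e^{-cz}$ and $\tau=z/(1-z)$. Define
$$F=\frac{e^{-cz}-e^{-c}}{1-e^{-c}}=e^{-cz}\Big(1-\frac{e^{cz}-1}{e^c-1}\Big),\qquad H=(1+\tau)e^{-s^2\tau}.$$
After division by $1-e^{-c}$, (7) becomes
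$$0\le F-H\le\frac Bc+\frac1{\sqrt\pi\,s}. \tag{11}$$

**Step 1.** Convexity gives $cz\le e^{cz}-1\le z(e^c-1)$. Hence
$$1-z\le e^{cz}F\le1-Bz .$$
Since $e^{2\tau}\ge(1+\tau)^2$ and $\tau\ge z$, we have $H\le(1-z)e^{-cz}\le F$. This is the first inequality in (11).

**Step 2.** We need the bound $1-e^{-x}\le0.64\sqrt x$ for $x\ge0$. At the maximum of $(1-e^{-x})/\sqrt x$ we have $e^x=1+2x$, and the value there is $2\sqrt x/(1+2x)$. The positive root exceeds $5/4$, because $e^{5/4}<7/2$. So the maximum is below $2\sqrt5/7<0.64$.

This bound and $e^{-z}\ge1-z$ give
$$e^{cz}H=\frac{e^{-2z}}{1-z}\exp\Big(-\frac{s^2z^2}{1-z}\Big)\ge(1-z)\Big(1-\frac{0.64\,sz}{\sqrt{1-z}}\Big)\ge1-z-0.64\,sz .$$
Therefore
$$F-H\le ze^{-cz}(1-B+0.64s)\le\frac{1-B+0.64s}{e\,c}.$$
Using $c=s^2-2$, we see that the second inequality in (11) follows from
$$\Psi(c):=1+0.64s-\frac e{\sqrt\pi}\Big(s-\frac2s\Big)\le(1+e)B . \tag{12}$$

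**Step 3.** The function $\Psi$ is convex and decreasing in $c$. Substituting $s=3/2$ and $s=5/2$ gives $\Psi(1/4)<1.71$ and $\Psi(17/4)<0$. In particular, (12) holds for $c\ge17/4$.

The function $B=\frac c2\coth\frac c2-\frac c2$ is convex, and its tangent at $c=3$ gives $B\ge0.496-0.114c$. The linear function $(1+e)(0.496-0.114c)$ exceeds $1.73$ at $c=1/4$ and is positive at $c=17/4$. By convexity of $\Psi$, (12) holds between these two points.

For $c\le1/4$ we have directly $F-H\le1\le B/c$. This proves (11), and hence (7).

**Step 4.** The variable $\xi$ of section 4 has density $\ell_a/L$, again by the substitution $t=\tan(\theta/2)$. Without the sign reversal, the algorithm is thus the marked rule with $n=C=1$, for which $\lambda=-p$. Equation (5) gives
$$\Gamma(\phi)=-\frac{p^2}{(1+p)^2}\Big(\int\phi\,d\sigma_1-\int\phi\,d\sigma_0\Big)^2=-\big(\langle\phi\rangle_{f_a}-\langle\phi\rangle_{\ell_a}\big)^2 .$$
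Both marks are $0$ with probability $(1-p)/(1+p)=2L/Z-1\ge0$. Since $\ell_a$ is even, the reversal multiplies the joint density of $(\theta,\theta')$ on this event by $1-\mathrm{sgn}\,\theta\;\mathrm{sgn}\,\theta'$. This preserves the symmetry of the joint density and its marginals, and it adds the second term of (8).

**Step 5.** As $a\to0$, both $f_a$ and $\ell_a$ tend uniformly to $1$. As $a\to\infty$, put $\theta=x/\sqrt a$. Both functions then tend to $e^{-x^2/2}$, and both are bounded by $e^{-2x^2/\pi^2}$. In either limit, (8) and dominated convergence give
$$-\Gamma(\sin)\big/\langle|\sin|\rangle_{f_a}^2\to1 .$$
The ratio $\langle|\sin|\rangle_{f_a}^2/\langle\sin^2\rangle_{f_a}$ tends to $8/\pi^2$ and $2/\pi$, respectively. Optimality follows from (2). ∎

## Appendix C

This appendix proves Theorem 3. Step 1 collects facts about polynomials, Steps 2 and 3 construct the update, and Steps 4 and 5 give the lower bound.

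**Step 1.** For complex $z$, define $t(z)\ge0$ by $\cosh t(z)=|z|+|1-z|$. If $1-2z=(w+w^{-1})/2$ with $|w|\ge1$, then $|w|=e^{t(z)}$. Thus the Chebyshev polynomials satisfy $|T_d(1-2z)|\le e^{d\,t(z)}$. The point $z_0=-1/C$ has $t(z_0)=t_0$.

For a polynomial $Q$ of degree at most $n$, define its *Bernstein coefficients* $Q_k$ and a norm by
$$Q(p)=\sum_{k=0}^nQ_k\binom nkp^k(1-p)^{n-k},\qquad \|Q\|=\sup_{z\in\mathbb C}\frac{|Q(z)|}{\cosh^nt(z)} .$$
Then
$$\|Q\|\le\max_k|Q_k|\le(n+1)\|Q\|. \tag{13}$$
The first inequality is the triangle inequality. For the second, note that
$$\sum_kQ_k\binom nky^k=(1+y)^nQ\Big(\frac y{1+y}\Big)$$
has modulus at most $\|Q\|(1+|y|)^n$. Apply Cauchy's estimate on $|y|=k/(n-k)$, and use $\binom nk(k/n)^k(1-k/n)^{n-k}\ge1/(n+1)$. The extreme coefficients are simply $Q(0)$ and $Q(1)$.

If $Q(z_0)=0$, we also have
$$\|Q/(1+Cz)\|\le e^4C^{-1}n\,\|Q\|. \tag{14}$$
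This is clear outside the disc $|z-z_0|<1/n$. Inside it, use the maximum principle and the fact that $\cosh^nt(z)$ varies there by a factor of at most $(1+4/n)^n$.

**Step 2.** Fix $0<s<\kappa/t_0$, so that $s<1$. By (9), the continuous function $\log\cosh t-s(t-t_0)$ is positive on $[0,\infty)$. It tends to infinity, so it has a minimum $\delta>0$. For large $n$, put $d=\lfloor sn\rfloor-1$ and $\epsilon=1/\cosh(dt_0)$, and define
$$\alpha(p)=-\epsilon Cp\,T_d(1-2p),\qquad \beta(p)=\alpha(p)+3\epsilon Cp(1+Cp).$$
Both polynomials vanish at $0$ and equal $1$ at $z_0$. Moreover
$$\beta\ge2|\alpha|\quad\text{on }[0,1]. \tag{15}$$
From $|z|\le e^{t(z)}$ we get $|\alpha(z)|\le2Ce^{2t_0}e^{sn(t(z)-t_0)}$, so $\|\alpha\|=O(e^{-\delta n})$. Also $\|\beta-\alpha\|=O(\epsilon)$, and $\epsilon=O(e^{-st_0n})$.

We claim that the matrices (4) with $\lambda=\alpha(p)$ or $\lambda=\beta(p)$ can be realized with $n$ trials. Put $r=C/(1+C)$ and $\rho(p)=r^n(1-p)^n$. Then $\rho(z_0)=1$ and $\|\rho\|\le r^n$. Consider
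$$A(p)=\frac{Cp\,(1-\rho(p))}{1+Cp}=\sum_{j=1}^nr^jp(1-p)^{j-1}.$$
We have $A_0=0$. For $k\ge1$, the coefficient $A_k$ is the mean of $r^j$, where $j$ is the position of the first success, given $k$ successes in $n$ trials. Hence $r/n\le A_k\le r$.

For $\lambda\in\{\alpha,\beta\}$, the quotient $D=(\rho-\lambda)/(1+Cp)$ is a polynomial, and
$$M^\lambda_{01}-A=\rho-\lambda-D,\qquad M^\lambda_{11}-A=\rho-D .$$
These differences vanish at $p=0$. By (13) and (14), their Bernstein coefficients are exponentially small in $n$.

Let $w^\lambda(1|I,k)$ be the $k$-th Bernstein coefficient of $M^\lambda_{I1}$, and put $w^\lambda(0|I,k)=1-w^\lambda(1|I,k)$. For large $n$ we have shown that $w^\lambda(1|I,0)=0$, and that both values $w^\lambda(\cdot|I,k)$ are at least $r/(2n)$ when $k\ge1$. Drawing $I'$ from $w^\lambda(\cdot|I,k)$ after $k$ successes therefore realizes $M^\lambda$, as claimed.

Finally, $M^\beta_{01}-M^\alpha_{01}=-3\epsilon C^2p^2$ and $M^\beta_{11}-M^\alpha_{11}=3\epsilon Cp$. The Bernstein coefficients of $p$ and $p^2$ lie in $[0,1]$. So there is a constant $K$, depending only on $C$, such that
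$$|w^\beta-w^\alpha|\le Kn\epsilon\,w^\alpha . \tag{16}$$

**Step 3.** Suppose that $Kn\epsilon V\le1/3$. Mark each variable and make $n$ band trials for it, obtaining a mark $I_i$ and a number of successes $S_i$. For $v\in\{0,1\}^V$ put
$$W^\lambda(v)=\prod_iw^\lambda(v_i|I_i,S_i).$$
Draw $v,v'$ independently from $W^\alpha$, and let $y,y'$ be the values of $W^\beta/W^\alpha$ at these two points. By (16), they lie in $[2/3,e^{1/3}]$ and have mean $1$.

Take $v$ as the vector of new marks with probability $(1-y+y')/2$, and take $v'$ otherwise. The new marks then have distribution $2W^\alpha-W^\beta$. Choose the new values from them as in section 3. This is possible because a variable without a success always receives the mark $0$.

After averaging over the $S_i$, the transition matrix of the marks is
$$2\bigotimes_iM^{\alpha(p_i)}-\bigotimes_iM^{\beta(p_i)} .$$
Variables with $p_i=0$ always have mark $0$ and may be omitted here. Both tensor products satisfy detailed balance, and they have a common orthogonal basis of eigenvectors. The eigenvalues on the functions of mean zero are
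$$2\prod_{i\in X}\alpha(p_i)-\prod_{i\in X}\beta(p_i),$$
where $X$ runs over the non-empty sets of variables. By (15), all of them are non-positive.

Given the old and new marks, the old and new configurations are independent, with the corresponding product distributions. So the update satisfies detailed balance, and $\Gamma(\phi)$ is the autocovariance of $E[\phi\,|\,I_1,\dots,I_V]$ under the matrix above. Hence $\Gamma(\phi)\le0$.

The condition $Kn\epsilon V\le1/3$ now gives $\limsup n(V)/\log V\le1/(st_0)$. Letting $s\uparrow\kappa/t_0$ proves the upper bound.

**Step 4.** Suppose that a joint update with $n$ trials dominates the heat bath for all weights. Rescale so that $L=1$, and put $\phi_i=\ell(\theta_i)/f_i(\theta_i)$, with $0/0=0$. Then
$$0\le\phi_i\le1,\qquad\langle\phi_i\rangle=1/Z_i,\qquad\mathrm{Var}\,\phi_i\le1/Z_i.$$
Let $q_i$ be the mean of $\phi_i$ after one update, when $\theta_i$ starts from the density $\ell$ and the other variables start independently from equilibrium. Then $\Gamma(\phi_i)=(q_i-1/Z_i)/Z_i$. The $\phi_i$ are independent, so (3) applies to them after centring and normalization. Any constant $\phi_i$ has $\Gamma(\phi_i)=0$ and can be left out. We obtain
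$$\sum_{i=1}^V|q_i-1/Z_i|\le1 . \tag{17}$$

Now choose the weights at random. Divide the space into $N$ cells with equal integrals of $u-\ell$. Take $x_1,\dots,x_V$ independent and uniform on $[0,1]$. Independently for each $i$ and each cell, put $f_i=u$ on that cell with probability $x_i$, and $f_i=\ell$ otherwise. Let $Q^{(i)}(x)=E[q_i\,|\,x_i=x]$.

In the experiment defining $q_i$, fix all starting values, all other weights, and the random numbers of the program. None of these depends on the cells of $f_i$. The final value of $\phi_i$ is then determined by inspecting at most $n+2$ cells of $f_i$: those of the old value, the trials and the new value. Each newly inspected cell is an independent coin with probability $x$. Hence $Q^{(i)}$ is a polynomial whose Bernstein coefficients of degree $n+2$ lie in $[0,1]$.

Given $x_i=x$, the mean of $|1/Z_i-1/(1+Cx)|$ is at most $C/\sqrt N$. Take $N\ge C^2V^2$ and average (17). For some $i$, the polynomial $Q=Q^{(i)}$ satisfies
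$$\int_0^1\Big|Q(x)-\frac1{1+Cx}\Big|\,dx\le\frac2V .$$

**Step 5.** Put $P(z)=1-(1+Cz)Q(z)$. This polynomial has degree at most $n+3$, and $P(z_0)=1$. By the first inequality of (13), applied in degree $n+2$,
$$|P(z)|\le(2+C)\cosh^{n+3}t(z).$$
Expansion in Legendre polynomials, which are bounded by $1$, gives
$$\max_{[0,1]}|P|\le\sum_{k=0}^{n+3}(2k+1)\int_0^1|P|\le\frac{2(1+C)(n+4)^2}{V}.$$

Regard $P$ as a function of the variable $w$ of Step 1. For $t>t_0$, Hadamard's three circles theorem with the radii $1,e^{t_0},e^t$ yields
$$0\le(t-t_0)\log\frac{2(1+C)(n+4)^2}{V}+t_0\big(\log(2+C)+(n+3)\log\cosh t\big).$$
For fixed $t$ this says that
$$\log V\le n\,\frac{t_0\log\cosh t}{t-t_0}+O(\log(n+4)).$$
Letting $V\to\infty$ and then optimizing over $t$ gives $\liminf n(V)/\log V\ge1/\kappa$. ∎

## Appendix D

The following Fortran function transcribes section 4. The argument `th` is the old angle, `g` is standard normal, and `w1`, …, `w5` are uniform on $[0,1)$. The six random numbers are independent.

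```fortran
elemental function u1step(a, th, g, w1, w2, w3, w4, w5) result(y)
  real(8), intent(in) :: a, th, g, w1, w2, w3, w4, w5
  real(8), parameter :: pi = 3.141592653589793d0
  real(8) :: y, e, b, xi, eta
  e   = exp(-2*a)
  b   = e + (1-e)/sqrt(2*pi*(a+1))
  xi  = merge(pi*(2*w1-1), 2*atan(g/(2*sqrt(a+1))), w2*b < e)
  eta = pi*(2*w3-1)
  y   = merge(eta, -sign(xi,th), w4*b < f(eta)-sq(eta))
  y   = merge(y, xi, w5*f(th) < sq(th))
contains
  pure real(8) function f(x)
    real(8), intent(in) :: x
    f = exp(a*(cos(x)-1))
  end function f
  pure real(8) function sq(x)
    real(8), intent(in) :: x
    real(8) :: t
    t  = tan(x/2)**2
    sq = e + (1-e)*(1+t)*exp(-(2*a+2)*t)
  end function sq
end function u1step
```
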